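\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\operatorname{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ii}{\mathrm i}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\id}{\mathrm{id}}
\newcommand{\di}{\mathrm{di}}

\title{Strictly Recursive Filters with Bounded Corrections:\\
Breakdown Points Arbitrarily Close to One Half in Trend Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
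The rLS filter clips the correction step of the Kalman filter. Its correction is bounded, uses only the current residual, and is minimax for a single step under substitutive outliers. We determine how much contamination filters with the first two properties can bear over an infinite horizon. The setting is a time-invariant Gaussian state space model with noisy scalar observations, a stochastic trend of order $d\ge2$, and otherwise stable dynamics. Outliers occur independently with probability at most $r$, and their values are independent of the ideal process and of the outlier times.

Clipping has breakdown point $0$. For every clipping height and every $r>0$, its maximal mean squared error, averaged over $n$ steps, has order $n^{2d}$. This is worse than ignoring the data.

Nevertheless, for every $b>0$ and every $r<1/2$ we construct a fixed function of the current residual, bounded by $b$, whose filter has all error moments bounded, uniformly in time and over the outliers. For $r\ge1/2$ no filter of any kind has bounded mean squared error. The construction proves existence and makes no claim of efficiency.
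\end{abstract}

\section{Introduction}

\citet{Ru10} seeks a robust filter that keeps the structure of the Kalman filter. His rLS filter has the form
\begin{equation}\label{rec}
X_{t|t-1}=FX_{t-1|t-1},\qquad X_{t|t}=X_{t|t-1}+\psi(\Delta Y_t),\qquad
\Delta Y_t=Y_t-ZX_{t|t-1},
\end{equation}
where $\psi$ is the Kalman correction clipped at height $b$. His Theorem~3.2 shows that, for one step from a Gaussian prediction error, this choice minimizes the maximal mean squared error (MSE) on a neighborhood of substitutive outliers (SO). His Remark~3.5 observes that \emph{strict recursivity}, meaning that the correction sees nothing but $\Delta Y_t$, is a real restriction once corrections are bounded. We ask how far these two requirements can be carried when the horizon is infinite.

Clipped or redescending corrections go back at least to \citet{MM77}, and the rLS approach is developed further in \citet{RSP14}. Other approaches give up the form \eqref{rec}. \citet{SM94} use a bank of filters, and \citet{FHW19} carry an adaptive clipping height as an additional state. \citet{CKMY22} tolerate any outlier probability below $1/2$, even with adaptively chosen outlier values. They solve a convex program over the observed record, and they assume $\sup_t\|F^t\|<\infty$, which excludes trends of order $d\ge2$.

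Control theory suggests that such trends are an obstacle. Saturated linear feedback cannot globally stabilize three or more integrators \citep{Fu69,SY91}. With two integrators it is not robust to arbitrarily small disturbances \citep{SS02}. Nonlinear bounded feedback does stabilize, also under noise \citep{Te92,SWS04}, but it reads the whole state. The function $\psi$ in \eqref{rec} reads one number. From a large residual it apparently cannot even tell whether the error is growing or shrinking.

Our main result, Theorem~\ref{main}, is that this obstacle can be overcome within the class \eqref{rec}. In Gaussian trend models with noisy scalar observations, every bound $b>0$ is compatible with every SO radius $r<1/2$. The value $1/2$ is a limit for all filters (Proposition~\ref{limit}). Clipping, in contrast, has breakdown point $0$ and the largest order of risk that bounded corrections permit (Theorem~\ref{huber}). That theorem is a stochastic, quantitative counterpart of the control results just cited. We know of no earlier bounded $\psi$ that gives a positive breakdown point for $d=2$, or bounded MSE for $d\ge3$ even without outliers.

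\section{General setup}

\subsection{Ideal model}

Let
\[
X_t=FX_{t-1}+v_t\in\R^p,\qquad Y^{\id}_t=ZX_t+\varepsilon_t\in\R,
\]
where $X_0\sim\mathcal N(a_0,Q_0)$, $v_t\sim\mathcal N(0,Q)$ and $\varepsilon_t\sim\mathcal N(0,V)$ are independent and all parameters are known. We call this a \emph{trend model of order $d$} if, in suitable coordinates,
\begin{equation}\label{trend}
F=\operatorname{diag}(J,S),\qquad Z=(e_1',Z_S),\qquad Q_{dd}>0,\qquad V>0.
\end{equation}
Here $J=I+J_0$ is the $d\times d$ Jordan block, with $J_0x=(x_2,\dots,x_d,0)'$. The block $S$, which may be absent, has spectral radius below $1$. A prime on a vector or matrix denotes transposition. Since $Q_{dd}>0$, the trend part is controllable from the noise. The local linear trend and constant velocity models have $d=2$, and the constant acceleration model has $d=3$.

\subsection{Deviations from the ideal model}

The SO neighborhood $\cU(r)$ consists of the laws under which we observe
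\[
Y_t=(1-U_t)Y_t^{\id}+U_tY_t^{\di}.
\]
The $U_t$ are i.i.d.\ Bernoulli variables with mean $\bar r\le r$. The three processes $(U_t)$, $(Y^{\di}_t)$ and $(X_t,\varepsilon_t)$ are independent, and the law of $(Y_t^{\di})$ is arbitrary. This is the SO model of \citet{Ru10}, applied at every time. By conditioning, maximal risks are unchanged if $(Y^{\di}_t)$ is restricted to deterministic sequences.

The \emph{breakdown point} of a filter is the supremum of all $r$ such that
\[
\sup_t\,\sup_{\cU(r)}\E|X_t-X_{t|t}|^2<\infty,
\]
and is $0$ if there is no such $r$.

\subsection{Strictly recursive filters}

A \emph{strictly recursive filter} is given by \eqref{rec}, with $X_{0|0}=a_0$ and a Borel function $\psi:\R\to\R^p$. It has no clock, no additional memory and no source of randomness. We write $\psi_d$ for the $d$-th coordinate of $\psi$. The rLS filter with steady-state Kalman gain $M$ has
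\[
\psi(y)=My\,\min\{1,b/|My|\}.
\]

\section{The attainable breakdown point}

\subsection{Existence and its limits}

\begin{Thm}\label{main}
Consider a trend model of order $d\ge2$. For every $b>0$ and $0\le r<1/2$ there is a Borel function $\psi$ with $\sup|\psi|\le b$ whose strictly recursive filter satisfies
\begin{equation}\label{goal}
\sup_t\,\sup_{\cU(r)}\E|X_t-X_{t|t}|^\alpha<\infty\qquad\text{for all }\alpha>0.
\end{equation}
\end{Thm}

Two standard arguments show that neither larger radii nor explosive dynamics can be admitted.

\begin{Prop}\label{limit}
(a) In a trend model of order $d\ge1$ with $r\ge1/2$, every estimator of $X_t$ has maximal MSE at least $\frac12\operatorname{tr}\operatorname{Cov}X_t\asymp t^{2d-1}$.

(b) Drop \eqref{trend}, and suppose that $\ell^*F=\lambda\ell^*$ with $|\lambda|>1$ and $\ell^*Q\ell>0$. Then every filter with uniformly bounded corrections has MSE at least $c|\lambda|^{2t}$ in the ideal model, for some $c>0$ and all large $t$.
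\end{Prop}

Thus, for each $b>0$, the supremum of the breakdown points of strictly recursive filters with $\sup|\psi|\le b$ is exactly $1/2$ in every trend model of order $d\ge2$.

\subsection{Clipping breaks down}

\begin{Thm}\label{huber}
Consider a trend model of order $d\ge2$. Let $\psi$ be bounded, with $\psi_d(y)\to\pm g$ as $y\to\pm\infty$ for some $g>0$. If $r>0$, or if $d\ge3$ and $r\ge0$, then
\[
\sup_{\cU(r)}\frac1n\sum_{t=1}^n\E|X_t-X_{t|t}|^2\asymp n^{2d}\qquad(n\to\infty).
\]
This applies to the rLS filter with any fixed clipping height $b>0$. It also holds when rLS uses the time-varying Kalman gains.
\end{Thm}

\begin{Rem}\label{rem}
(a) The prior mean, which ignores the data, has MSE of order $n^{2d-1}$ only.

(b) For $d=2$ the harmful outliers are deterministic. They are large, and they change sign at geometrically spaced times. For $d\ge3$ none are needed, so the second moment bound in \citet[Remark~3.12(a)]{Ru10} cannot hold uniformly in $t$.

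(c) Theorem~\ref{main} also holds for additive outliers $Y_t^{\di}=ZX_t+\varepsilon^{\di}_t$, with $(\varepsilon^{\di}_t)$ independent of everything else, in the smaller range $r<1-2^{-1/(d+1)}$. The modification is given at the end of its proof.
\end{Rem}

\section{The construction}

The filter passes information to its own future through its corrections, as in the signalling example of \citet{Wi68}. We first identify a sign such that an arbitrarily weak average correction with that sign is stabilizing. We then show that a bounded number of bits from each of $d$ consecutive residuals determines this sign. Finally, we make these bits bias the phase of the next residual.

By subtracting means we may assume $a_0=0$. We take the outliers to be deterministic. Write $X_t-X_{t|t-1}=(x_t,z_t)$, with trend part $x_t\in\R^d$, and let $\hat x_t$ be the trend part of $X_{t|t-1}$. All three are measurable with respect to
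\[
\cF_t=\sigma\big(X_0,\ (v_s)_{s\le t},\ (\varepsilon_s,U_s)_{s<t}\big).
\]
Put
\[
\Lambda_L=\operatorname{diag}(L^d,\dots,L),\qquad c_l=(-1)^l\binom dl .
\]

\subsection{A stabilizing sign}

The next lemma is an instance of the controllability function method of \citet{Ko79}. We include its short proof.

\begin{Lem}\label{kor}
There are smooth functions $T>0$, $\chi>0$ and $\varphi$ on $\R^d\setminus\{0\}$ such that $|\varphi|\le1$, $T(\Lambda_L\xi)=LT(\xi)$, the functions $\chi,\varphi$ are invariant under all $\Lambda_L$, $L>0$, and
\begin{equation}\label{drift}
\nabla T(\xi)'(J_0\xi-ue_d)=-1+\chi(\xi)\varphi(\xi)\big(\varphi(\xi)-u\big)\qquad(u\in\R).
\end{equation}
\end{Lem}

Set $T(0)=0$. By homogeneity, $T(\xi)\asymp\max_j|\xi_j|^{1/(d+1-j)}$. We need to know $\sgn\varphi$ only on the open, dilation-invariant set
\[
\cG_\eta=\{\xi\ne0:\ |\xi_1|>\eta T(\xi)^d,\ |\varphi(\xi)|>\eta\}.
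\]

\begin{Lem}\label{stab}
For every $\Gamma\ge1$ there is $\eta\in(0,1)$, depending only on $\Gamma$ and the model, with the following property. Let $\psi$ be bounded and vanish in the stable coordinates. Let $\gamma,L_0>0$ and $N\in\N$, and put
\[
\bar u_t=\gamma^{-1}\E[\psi_d(\Delta Y_{t+N})\mid\cF_t].
\]
Suppose that for all $t$, all $\bar r\le r$ and all deterministic outlier sequences,
\begin{enumerate}
\item[(i)] $|\bar u_t|\le\Gamma$;
\item[(ii)] $\bar u_t\sgn\varphi(x_t/\gamma)\ge1$ whenever $x_t/\gamma\in\cG_\eta$, $T(x_t/\gamma)\ge L_0$ and $|z_t|\le1/\eta$.
\end{enumerate}
Then \eqref{goal} holds.
\end{Lem}

\subsection{A finite description of large residuals}

Large residuals follow a polynomial closely. Away from its zeros, the $j$-th difference of $|\Delta Y_t|^{j/d}$ is bounded, so it can be recovered from residues modulo a constant. Encoding terms separately in order to recover only a modular sum is an idea of \citet{KM79}.

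\begin{Lem}\label{sketch}
For every $\eta\in(0,1)$ there are a finite set $\cA$, smooth functions $f_a:\R\setminus\{0\}\to[0,1]$ for $a\in\cA$, and a map $\kappa:\cA^d\to\{\pm1\}$, with the following properties.
\begin{enumerate}
\item[(i)] $\sum_af_a=1$, and the derivative of each $f_a$ tends to $0$ at $\pm\infty$.
\item[(ii)] Fix $N\in\N$ and $C>0$. Suppose that $\xi\in\cG_\eta$, that $T(\xi)$ is sufficiently large, and that $|y_l-e_1'J^{N-l}\xi|\le C$ for $l=1,\dots,d$. Then $\kappa(W)=\sgn\varphi(\xi)$ for every word $W$ with $\prod_lf_{W_l}(y_l)>0$.
\end{enumerate}
\end{Lem}

\subsection{Signalling with small corrections}

For the moment we allow randomization. The correction will be a weakly modulated dither. Prescribing zeros of the characteristic function of a dither is familiar from \citet{Sch64}. The modulation cancels earlier predictions from a phase, in the spirit of the precoder of \citet{To71}.

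\begin{Lem}\label{channel}
Let $d\ge2$ and $b>0$. Let a finite set $\cA$, a map $\kappa:\cA^d\to\{\pm1\}$ and distinct numbers $\omega_W>0$, $W\in\cA^d$, be given. There are $G\in\R^d$ with $G_d=1$, an integer $N_0>d$, and $\delta_0,C>0$ for which the following holds.

Let $0<\delta\le\delta_0$ and $N\ge N_0$. Let $\tilde f_a:\R\to[0,1]$ have Lipschitz constants that are sufficiently small in terms of these data. Then there is a uniformly continuous $\Theta:\R\times[0,1]\to\R$ with $|\Theta|\,|J^{-1}G|\le b/2$ and the following property. For arbitrary fixed $\hat x_0\in\R^d$ and $Y_0,\dots,Y_N\in\R$, and i.i.d.\ uniform $u_j$, the recursion
\begin{equation}\label{rand}
\theta_j=\Theta(Y_j-e_1'\hat x_j,u_j),\qquad \hat x_{j+1}=J\hat x_j+\theta_jG
\end{equation}
satisfies, for $N_0\le n\le N$,
\begin{equation}\label{mean}
\Big|\frac{\E\theta_n}{\delta^{d+1}}-\sum_W\kappa(W)\cos\Big(\omega_W\sum_{l=0}^dc_lY_{n-l}\Big)\prod_{l=1}^d\tilde f_{W_l}\big(Y_{n-l}-e_1'J^{n-l}\hat x_0\big)\Big|\le C\delta .
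\end{equation}
\end{Lem}

Formula \eqref{mean} explains the value $1/2$. The cosine contains the $d$-th difference of the observations. If all $d+1$ of them are clean and $\omega_W$ is small, the cosine is near $1$. If clean and substituted observations are mixed, the trend does not cancel, and the cosine averages to nearly $0$. The outliers can therefore act only by occupying all $d+1$ places, and $r^{d+1}<(1-r)^{d+1}$ exactly when $r<1/2$. In the proof of Theorem~\ref{main}, the $u_j$ are replaced by fine digits of the residuals.

\section{Conclusion and Outlook}

In trend models, a bound on the correction and strict recursivity together cost nothing in the supremum of attainable SO breakdown points. The breakdown of rLS is caused by the shape of its correction function, although that shape is optimal for a single step.

Our $\psi$ is discontinuous and oscillates rapidly. It depends on $r$, and the proof gives only a very large bound on its risk, so we do not propose it for practical use. We leave open the smallest maximal MSE for given $b$ and $r$. We also do not treat vector observations or unit-circle eigenvalues other than $1$.

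\section{Proofs}

\paragraph{Proof of Lemma~\ref{kor}.}
Let $H(\tau)=e^{-J_0\tau}e_de_d'e^{-J_0'\tau}$ and $D=\operatorname{diag}(d,\dots,1)$. The matrices
\[
P=\int_0^1(1-\tau)H(\tau)\,d\tau,\qquad P_0=\int_0^1H(\tau)\,d\tau
\]
are positive definite. We have $J_0H+HJ_0'=-\dot H$ and $DH+HD=2H+\tau\dot H$. Integration by parts gives
\[
J_0P+PJ_0'=e_de_d'-P_0,\qquad DP+PD=P_0 .
\]
For $\xi\neq0$ and $T>0$ put $w=P^{-1}\Lambda_T^{-1}\xi$. Then $\partial_T(w'Pw)=-w'P_0w/T<0$, and $w'Pw$ decreases from $\infty$ to $0$. Hence the equation $w'Pw=c$ defines a smooth homogeneous function $T(\xi)$. Put $\varphi=w_d/2$ and $\chi=4/(w'P_0w)$, with $c>0$ so small that $|\varphi|\le1$.

At fixed $T$, the derivative of $w'Pw$ in the direction $J_0\xi-ue_d$ is
\[
\frac2T\,w'(J_0Pw-ue_d)=\frac{w_d^2-w'P_0w-2uw_d}{T}.
\]
Implicit differentiation gives \eqref{drift}.\hfill$\square$

\paragraph{Proof of Lemma~\ref{stab}.}
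\emph{Choice of $\eta$.} Call a path \emph{admissible} if $T(\xi(0))=1$ and $\dot\xi=J_0\xi-u(\tau)e_d$ for a measurable $u$ with $|u|\le\Gamma$. By \eqref{drift} there is $\tau_0\in(0,1]$ such that $1/2\le T\le3/2$ on $[0,\tau_0]$ along all admissible paths. On this interval they form a compact set in the uniform norm.

Let $\ell(\eta)$ be the supremum, over admissible paths, of the time in $[0,\tau_0]$ spent in $\{|\xi_1|\le\eta T^d\}$. Then $\ell(\eta)\to0$ as $\eta\to0$. Otherwise compactness would give an admissible path whose first coordinate vanishes on a set of positive measure. But that coordinate is $C^{d-1}$, and its derivatives of orders $0,\dots,d-1$ never vanish together, so its zeros are isolated.

Let $C_0$ be the model constant in \eqref{good} below. Choose $\eta$ with
\begin{equation}\label{eta}
(1+\Gamma)\big(C_0\eta+\eta+\ell(\eta)\big)\sup\chi\le\tau_0/2 .
\end{equation}

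\emph{Contraction.} Write $T_t=T(x_t/\gamma)$ and $n_t=\lfloor\tau_0T_t\rfloor+1$. Condition on $\cF_t$, and suppose that $L=T_t$ is large and $|z_t|\le L$. Outside an event of probability $O(L^{-k})$ for every $k$, we have, for all $i\le n_t$,
\begin{equation}\label{good}
\Big|\sum_{j=1}^iv_{t+j}\Big|+\Big|\sum_{j=0}^{i-1}\Big(\frac{\psi_d(\Delta Y_{t+j})}\gamma-\bar u_{t+j}\Big)\Big|\le L^{2/3},
\qquad \sum_{j=0}^{n_t}|z_{t+j}|\le C_0L .
\end{equation}
The first sum is Gaussian. For the second, shift the index of $\psi_d$ by $N$ at a bounded cost, split into residue classes modulo $N+1$, and apply Azuma's inequality. The third is at most a model constant times $|z_t|+\sum_{j=1}^{n_t}|v_{t+j}|$, since the stable coordinates are not corrected.

We claim that there is $L_1$ such that, for $L\ge L_1$, \eqref{good} implies
\begin{equation}\label{contract}
\max_{i\le n_t}T_{t+i}\le2T_t,\qquad T_{t+n_t}\le T_t-n_t/4 .
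\end{equation}
Otherwise take counterexamples with $L\to\infty$. Along a subsequence, $\bar u_{t+\lfloor L\tau\rfloor}$ and $1\{|z_{t+\lfloor L\tau\rfloor}|>1/\eta\}$ converge weakly$^*$ to functions $u$ and $\zeta$, with $|u|\le\Gamma$ and $\int\zeta\le C_0\eta$. By \eqref{good}, along a further subsequence $\Lambda_L^{-1}x_{t+\lfloor L\tau\rfloor}/\gamma$ converges uniformly to an admissible path with control $u$. Corrections in coordinates $j<d$ sum to $O(L)$ and disappear under this scaling.

By (i) and (ii), $u\sgn\varphi\ge1-(1+\Gamma)\zeta$ at almost every time when the limit path is in $\cG_\eta$. The last term of \eqref{drift} is therefore at most $(1+\Gamma)\sup\chi$ times $\zeta$ on $\cG_\eta$. It is at most the same constant times $\eta$ where $|\varphi|\le\eta$, and times $1$ on the remaining set. By \eqref{eta}, $T(\xi(\tau_0))\le1-\tau_0/2$. Together with $T\le3/2$, this contradicts the failure of \eqref{contract}.

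\emph{Moments.} Call $t$ \emph{contracting} if \eqref{contract} holds, and put
\[
B_t=\Big(n_t+\max_{i\le n_t}T_{t+i}\Big)\,1\{t\text{ is not contracting}\}.
\]
Since $\psi$ is bounded, the bracket is at most $C(1+T_t+\sum_{j=1}^{n_t}|v_{t+j}|)$. Its conditional moment of order $\alpha$ is thus $O((1+T_t)^\alpha)$. If $T_t<\max(L_1,|z_t|)$, this is $O((1+|z_t|)^\alpha)$. Otherwise, Cauchy--Schwarz and the probability bound for \eqref{good} show that $\E[B_t^\alpha\mid\cF_t]$ is bounded. As $z_t$ is centered Gaussian with bounded covariance, all moments of $B_t$ are bounded, uniformly in $t$ and in the contamination.

Follow the times $t_0=1$, $t_{j+1}=t_j+n_{t_j}$. Given $t$, let $s$ be the last of them, not exceeding $t$, that is not contracting. By \eqref{contract}, $T_t\le2B_s$ and $t-s\le5B_s$. If there is no such $s$, then $T_t\le2T_1$. Hence
\[
\E T_t^\alpha\le\E(2T_1)^\alpha+\sum_{s\le t}\E\big[(2B_s)^\alpha;\ 5B_s\ge t-s\big]
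\le C+C\sum_{s\le t}(1+t-s)^{-2}.
\]
Finally, $|X_t-X_{t|t}|\le C(1+T_t^d+|z_t|)$.\hfill$\square$

\paragraph{Proof of Lemma~\ref{sketch}.}
For $\xi_1\ne0$ define
\[
p_\xi(\tau)=\sum_{l=1}^d\frac{\xi_l\tau^{l-1}}{(l-1)!},\qquad
q_j(\xi)=\frac{\partial^j}{\partial\tau^j}|p_\xi(\tau)|^{j/d}\Big|_{\tau=0}\quad(1\le j<d).
\]
Since $p_{\Lambda_L\xi}(\tau)=L^dp_\xi(\tau/L)$, the $q_j$ are dilation-invariant. When $|\xi_1|=1$, the quantity $q_j$ equals $(j/d)\xi_1\xi_{j+1}$ plus a polynomial in $\xi_1,\dots,\xi_j$. Solving this triangular system gives
\[
\varphi(\xi)=\Phi_{\sgn\xi_1}(q(\xi))
\]
with continuous functions $\Phi_\pm$ on $\R^{d-1}$. By compactness there is $K\ge1$ with $|q_j|\le K$ on $\cG_\eta$.

Map $y\neq0$ to the point
\[
\big(\sgn y,\ (|y|^{j/d}\bmod4K)_{1\le j<d}\big)\in\{\pm1\}\times(\R/4K\mathbb Z)^{d-1}.
\]
On this space take a finite smooth partition of unity whose supports have diameter at most $\rho$ and involve only one sign each. Let $f_a$ be the pullbacks. They satisfy (i), because $j/d<1$.

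Choose a point $(\sigma(a),(r_j(a))_j)$ in each support. For a word $W$, let $\hat q_j\in[-2K,2K)$ represent
\[
\sum_{l=0}^j(-1)^l\binom jl r_j(W_{l+1})\pmod{4K}.
\]
Put $\kappa(W)=\sgn\Phi_{\sigma(W_1)}(\hat q)$, with $\sgn0=1$.

Now let $\xi$ and $y_l$ be as in (ii), and let $L=T(\xi)$. We have
\[
e_1'J^i\xi=\sum_l\binom i{l-1}\xi_l=L^d\tilde p(i/L),
\]
where the polynomial $\tilde p$ differs from $p_{\Lambda_L^{-1}\xi}$ by $O(1/L)$ in each coefficient, and $|\tilde p(0)|>\eta$. For large $L$ it follows that $\sgn y_l=\sgn\xi_1$ and
\[
|y_l|^{j/d}=L^j\big|\tilde p((N-l)/L)\big|^{j/d}+O(L^{j-d}).
\]
Taking a $j$-th backward difference gives
\[
\sum_{l=0}^j(-1)^l\binom jl|y_{l+1}|^{j/d}=q_j(\xi)+O(1/L).
\]
For small $\rho$ and large $L$, every word of positive weight therefore has $|\hat q_j-q_j(\xi)|\le2^d\rho+O(1/L)$. Since $|\varphi(\xi)|>\eta$ and $\Phi_\pm$ are uniformly continuous on bounded sets, a choice of $\rho$ depending only on $\eta$ and $d$ proves (ii).\hfill$\square$

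\paragraph{Proof of Lemma~\ref{channel}.}
\emph{Frequencies.} For $l=1,\dots,d+1$ let $h_l'=\sum_{k=0}^{l-1}c_ke_1'J^{l-1-k}$. Then
\begin{equation}\label{h}
h_1=e_1,\qquad h_{d+1}=0,\qquad J'h_l+c_le_1=h_{l+1}.
\end{equation}
For $l\le d$, the first coordinate of $h_l$ is $(-1)^{l-1}\binom{d-1}{l-1}\ne0$. The ratio of the second coordinate to the first is $-(l-1)/(d-1)$. Multiplication by $J'$ preserves the first coordinate and increases this ratio by $1$.

Call $\omega_Wh_l$, for $l\le d$, a \emph{signal} frequency. Call $\omega_W(J')^jh_l$, for $l<d$ and $j\ge1$, an \emph{idle} frequency. Idle frequencies have positive ratio and signal frequencies do not. Hence the vectors $\pm\omega_Wh_l$ are pairwise distinct and differ from all idle frequencies and their negatives. Choose $G$ with $G_d=1$ such that $k\mapsto k'G$ is injective on the countable set formed by all these vectors and $0$.

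For fixed $W$ and $l$, the number $\omega_Wh_l'J^jG$ is a polynomial in $j$ of degree $d-1\ge1$, so its modulus tends to infinity. Let $\nu$ be the convolution of the uniform laws on $[-\pi/|k'G|,\pi/|k'G|]$ over the finitely many idle $k$ with $j=j_0$. For large $j_0$ its support is an interval on which $|\theta|\,|J^{-1}G|\le b/2$. Fix such a $j_0$, keep only the idle frequencies with $j\le j_0$, and put $N_0=j_0+3d$. The law $\nu$ has mean zero, and
\[
\hat\nu(k):=\int e^{-\ii\theta k'G}\nu(d\theta)
\]
vanishes at the idle frequencies with $j=j_0$.

\emph{The law of the correction.} Let $\lambda$ range over the distinct values $|k'G|$ of the signal and retained idle frequencies. The functions $1,\theta,\cos\lambda\theta,\sin\lambda\theta$ are linearly independent in $L^2(\nu)$. Using the dual basis in their span, we obtain real measures $\cK(y,d\theta)$ of total mass one such that
\begin{align}
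\int\theta\,\cK(y,d\theta)&=\delta\sum_W\kappa(W)\cos(\omega_Wy),\label{K1}\\
\int e^{-\ii\theta k'G}\cK(y,d\theta)&=\hat\nu(k)\qquad(k\text{ idle}),\label{K2}\\
\int e^{-\ii\theta\omega_Wh_l'G}\cK(y,d\theta)&=\hat\nu(\omega_Wh_l)+\delta\tilde f_{W_l}(y)e^{\ii\omega_Wc_ly}.\label{K3}
\end{align}
Their densities with respect to $\nu$ are $1+O(\delta)$, uniformly in $y$, $\theta$ and the choice of the $\tilde f_a$. Choose $\delta_0\le1$ so that these densities lie in $[1/2,2]$. They are also Lipschitz in $y$.

Let $\Theta(y,\cdot)$ be the quantile function of $\cK(y,\cdot)$. It is the continuous quantile function of $\nu$ composed with a Lipschitz function of $(y,u)$. Hence $\Theta$ is uniformly continuous.

\emph{The mean correction.} Put $\mu_j(k)=\E e^{-\ii k'\hat x_j}$. Fix $W$ and write $\omega=\omega_W$. By \eqref{K2}, $\mu_{j+1}(k)=\hat\nu(k)\mu_j(J'k)$ for idle $k$. Iterating $j_0$ times reaches a zero of $\hat\nu$, so
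\begin{equation}\label{zero}
\mu_j(\omega J'h_l)=0\qquad(l<d,\ j\ge j_0).
\end{equation}

Let $y_j^\circ=Y_j-e_1'J^j\hat x_0$. For $j\le N$, the residual in \eqref{rand} differs from $y_j^\circ$ by at most a constant depending on $N$, $d$ and $b$. Require the Lipschitz constants to be so small that this changes each $\tilde f_a$ by at most $\delta^{d+1}$. Then \eqref{h} and \eqref{K3} give
\[
\mu_{j+1}(\omega h_l)=\hat\nu(\omega h_l)\mu_j(\omega J'h_l)
+\delta\tilde f_{W_l}(y_j^\circ)e^{\ii\omega c_lY_j}\mu_j(\omega h_{l+1})+O(\delta^{d+1}).
\]
Apply this for $l=1,\dots,d$, with $j=n-l$ and $n\ge j_0+d$. For $l<d$ the first term vanishes by \eqref{zero}. For $l=d$ we have $J'h_d=\pm e_1$ and $\mu_j(\omega h_{d+1})=1$. Thus
\begin{equation}\label{mu}
\mu_n(\omega e_1)=\delta^d\prod_{l=1}^d\tilde f_{W_l}(y_{n-l}^\circ)e^{\ii\omega c_lY_{n-l}}
+O\big(\delta^{d+1}+\delta^{d-1}|\mu_{n-d}(\omega e_1)|\big),
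\end{equation}
with a constant depending only on $d$.

Starting from $|\mu|\le1$, formula \eqref{mu} gives $\mu_n(\omega e_1)=O(\delta^{d-1})$ for $n\ge j_0+d$. Since $d\ge2$, it then gives $O(\delta^d)$ for $n\ge j_0+2d$. For $n\ge N_0$ the error in \eqref{mu} is therefore $O(\delta^{d+1})$. By \eqref{K1},
\[
\E\theta_n=\delta\sum_W\kappa(W)\operatorname{Re}\big(e^{\ii\omega_WY_n}\mu_n(\omega_We_1)\big),
\]
and \eqref{mean} follows.\hfill$\square$

\paragraph{Proof of Theorem~\ref{main}.}
Put $\beta=(1-r)^{d+1}-r^{d+1}>0$ and $\Gamma=3/\beta$. We make the following choices in order. Each is taken small or large enough in terms of the earlier ones only.
\begin{enumerate}
\item Take $\eta$ from Lemma~\ref{stab}, and then $\cA,f_a,\kappa$ from Lemma~\ref{sketch}.
\item Take distinct $\omega_W\in(0,\omega_*]$, with $\omega_*$ small.
\item Take $G,N_0$ from Lemma~\ref{channel}. Take $\delta$ small, and put $\gamma=\beta\delta^{d+1}/2$.
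\item Take $N$ large.
\item Put $\tilde f_a(y)=f_a(y/\gamma)\min\{1,(|y|/K-1)_+\}$ and $\tilde f_a(0)=0$, with $K$ large. The Lipschitz constants tend to $0$ as $K\to\infty$. Take $\Theta$ from Lemma~\ref{channel}.
\item Take a small grid width $\varrho>0$ and a large integer $m$. Finally take $L_0$ large.
\end{enumerate}
Write $\{\cdot\}$ for the fractional part, and $\lfloor\cdot\rfloor_\varrho$ for coordinatewise rounding down to $\varrho\mathbb Z$. The stable part of $\psi$ is zero, and its trend part is
\begin{equation}\label{psi}
J^{-1}\Big(\big\lfloor\Theta(y,\{y/\varrho\})\,G\big\rfloor_\varrho+\varrho\{my/\varrho\}\,e_1\Big).
\end{equation}
For small $\varrho$ we have $|\psi|\le b$. Also $|\psi_d(y)-\Theta(y,\{y/\varrho\})|\le\varrho$.

Fix $t$ and define
\[
A=\sum_{l=0}^dc_lY_{t+N-l},\qquad y_l=Y_{t+N-l}-e_1'J^{N-l}\hat x_t,
\]
\[
D=\sum_W\kappa(W)\cos(\omega_WA)\prod_{l=1}^d\tilde f_{W_l}(y_l).
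\]
Since $\sum_a\tilde f_a\le1$, we have $|D|\le1$.

\medskip\noindent\emph{Step 1: removing the randomization.} We show that
\begin{equation}\label{step1}
\big|\delta^{-d-1}\E[\psi_d(\Delta Y_{t+N})\mid\cF_t]-\E[D\mid\cF_t]\big|\le\beta/4 .
\end{equation}
Let $s$ be the first time $\ge t$ with $U_s=0$. The event $s>t+N-N_0$ has conditional probability at most $2^{-(N-N_0)}$. Its contribution to \eqref{step1} is arbitrarily small by choice~4. On its complement put $n=t+N-s\in[N_0,N]$.

Condition on $X_0$, on all $U_j$ and $v_j$, and on all $\varepsilon_j$ with $j\ne s$. Then $Y_s$ is Gaussian with variance $V$, while $\hat x_s$, $D$ and the other observations are fixed. Averaging the density of $Y_s$ over the cells of $\varrho\mathbb Z$ changes its law by $O(\varrho/\sqrt V)$ in total variation. Up to this error, we may also condition on the cell and assume that $\upsilon=\{Y_s/\varrho\}$ is uniform.

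By \eqref{psi},
\[
\hat x_{j+1}\equiv J\hat x_j+m\,\Delta Y_j\,e_1\pmod{\varrho\mathbb Z^d}.
\]
Both $J$ and $m$ are integral, and $Je_1=e_1$. Induction therefore gives
\[
u_j:=\{\Delta Y_{s+j}/\varrho\}=\{k_j\upsilon+\phi_j\},\qquad
k_0=1,\quad k_j=-m(1-m)^{j-1}\ \ (j\ge1),
\]
where the $\phi_j$ do not depend on $\upsilon$. The $k_j$ are polynomials in $m$ of distinct degrees. Each nontrivial integer combination of $k_0,\dots,k_N$ is thus nonzero for large $m$. By Weyl's criterion, the law of $(u_0,\dots,u_N)$ tends to the uniform law as $m\to\infty$. The convergence is uniform over boxes and over the shifts $\phi_j$. It is therefore uniform over each bounded equicontinuous family of functions on $[0,1]^{N+1}$.

Now run \eqref{rand} from $\hat x_s$, with these $u_j$ and the data $\lfloor Y_s\rfloor_\varrho,Y_{s+1},Y_{s+2},\dots$. Uniform continuity of $\Theta$ has two consequences, both uniform in the data, the initial state and $m$. First, $\theta_n-\psi_d(\Delta Y_{t+N})\to0$ as $\varrho\to0$. Second, $\theta_n$ is a bounded, equicontinuous function of $(u_j)$. By choice~6, the conditional mean of $\psi_d(\Delta Y_{t+N})$ is thus as close as we wish to the mean of $\theta_n$ under independent uniform $u_j$.

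Apply \eqref{mean} to the latter mean. Its error $C\delta$ is small by choice~3. The sum in \eqref{mean} differs from $D$ only in extrapolating from $\hat x_s$ instead of $\hat x_t$. This changes the arguments of the $\tilde f_a$ by at most a constant depending on $N$, $d$ and $b$, so the difference is small by choice~5. This proves \eqref{step1}.

\medskip\noindent\emph{Step 2: the sign of the mean.} Suppose that $\xi=x_t/\gamma\in\cG_\eta$, $T(\xi)\ge L_0$ and $|z_t|\le1/\eta$. We show that
\begin{equation}\label{step2}
\E[D\mid\cF_t]\,\sgn\varphi(\xi)\ge3\beta/4 .
\end{equation}
Condition on $\cF_t$ and on the set $I=\{0\le l\le d:U_{t+N-l}=0\}$.

\emph{All observations are clean.} Since $(J-I)^d=0$, the trend state at time $t+N-d$ cancels from $A$. Hence the conditional mean of $|A|$ is at most $C_1(1+1/\eta)$, with $C_1$ depending only on the model. The variables $y_l/\gamma-e_1'J^{N-l}\xi$ are bounded in probability, uniformly in $\xi$ and $t$. By Lemma~\ref{sketch}, with probability tending to one as $L_0\to\infty$, the weights $\prod_l\tilde f_{W_l}(y_l)$ sum to $1$ and are carried by words with $\kappa(W)=\sgn\varphi(\xi)$. On that event,
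\[
D\sgn\varphi(\xi)\ge1-\omega_*|A|.
\]
By choices~2 and~6, the conditional mean of $D\sgn\varphi(\xi)$ is at least $1-\beta/8$.

\emph{All observations are substituted.} Here we use only $|D|\le1$.

\emph{Both kinds occur.} Up to scaling, the only linear relation among the rows $e_1'J^{d-l}$, $0\le l\le d$, has the coefficients $c_l$. None of these is zero, so
\[
k':=\sum_{l\in I}c_le_1'J^{d-l}\ne0 .
\]
For $0\le j<N-d$, the innovation $v_{t+N-d-j}$ enters $A$ through the row $k'J^j$ on its trend part, and through an exponentially decaying row on its stable part. Let $i$ be the first index at which $k$ is nonzero. As $j\to\infty$, the standard deviation of this contribution is asymptotic to a positive multiple of $Q_{dd}^{1/2}j^{d-i}$. The conditional variance $\sigma_N^2$ of the Gaussian variable $A$ therefore tends to infinity with $N$.

Replace each $y_l$ in $D$ by its conditional mean. The expected error is at most the largest Lipschitz constant of the $\tilde f_a$ times a constant depending on $N$, $|\cA|$ and the model. After this replacement, the conditional mean of $D$ has modulus at most $\max_W\exp(-\omega_W^2\sigma_N^2/2)$. By choices~4 and~5, the conditional mean of the original $D$ has modulus at most $\beta/8$.

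Combining the three cases, the left side of \eqref{step2} is at least
\[
(1-\bar r)^{d+1}-\bar r^{d+1}-\beta/4\ge3\beta/4 .
\]

\medskip\noindent\emph{Conclusion.} Recall that $\gamma=\beta\delta^{d+1}/2$. By \eqref{step1}, $|\bar u_t|\le(2/\beta)(1+\beta/4)\le\Gamma$. By \eqref{step1} and \eqref{step2}, condition (ii) of Lemma~\ref{stab} also holds. None of the choices depends on $t$, $\bar r$ or the outlier values, so \eqref{goal} follows.

For Remark~\ref{rem}(c), condition on $(\varepsilon_t^{\di})$ and take $\beta=2(1-r)^{d+1}-1$. Step~1 and the proof of Lemma~\ref{stab} are unchanged. In Step~2, use $|D|\le1$ in the mixed case as well.\hfill$\square$

\paragraph{Proof of Proposition~\ref{limit}.}
(a) Take $\bar r=1/2$, and let $Y^{\di}$ be the ideal observations of an independent copy $\tilde X$ of the state process. Then $(X,\tilde X,Y)$ and $(\tilde X,X,Y)$ have the same law. Every estimator $f(Y)$ therefore satisfies
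\[
2\E|X_t-f|^2=\E\big(|X_t-f|^2+|\tilde X_t-f|^2\big)\ge\tfrac12\E|X_t-\tilde X_t|^2=\operatorname{tr}\operatorname{Cov}X_t .
\]

(b) Bounded corrections give $|\ell^*X_{t|t}|\le C|\lambda|^t$ with a deterministic $C$. The variables $\lambda^{-t}\ell^*X_t$ converge to a nonconstant Gaussian variable, whose modulus exceeds $C+1$ with positive probability.\hfill$\square$

\paragraph{Proof of Theorem~\ref{huber}.}
Bounded corrections give $|X_{t|t}|=O(t^d)$ deterministically, and $\E|X_t|^2=O(t^{2d-1})$. This proves the upper bound.

For the lower bound take $Y_t^{\di}=\iota_tt^{d+1}$, with deterministic signs $\iota_t$. A substituted residual then has sign $\iota_t$ for large $t$, and its modulus tends to infinity. While $\iota_t=\iota$ is constant, large errors follow the equation
\begin{equation}\label{ode}
\dot\xi=J_0\xi-g\big((1-\bar r)\sgn\xi_1+\bar r\iota\big)e_d .
\end{equation}

\begin{Lem}\label{fluid}
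Let $\mathcal C\subset\R^d$ be compact and let $\ell,\epsilon>0$. Suppose that the solutions of \eqref{ode} starting in $\mathcal C$ have $\xi_2\ne0$ at every zero of $\xi_1$ in $[0,\ell]$. Suppose also that $\Lambda_L^{-1}x_t\in\mathcal C$, that $|z_t|\le L^{d+1}$, and that the outliers have sign $\iota$ for the next $\lfloor\ell L\rfloor$ steps. Then, with conditional probability $1-O(1/L)$, the path $\Lambda_L^{-1}x_{t+\lfloor L\tau\rfloor}$ stays within $\epsilon$ of the corresponding solution on $[0,\ell]$, and $|z_{t+\lfloor\ell L\rfloor}|\le L$.
\end{Lem}

\begin{proof}
With the stated probability, the variables $v_j,\varepsilon_j$ and the partial sums of $v_j$ and of $U_j-\bar r$ over these steps are all at most $L^{2/3}$ in modulus. On this event $|z_j|\le L$ after $O(\log L)$ steps.

Every sequence of such rescaled paths with $L\to\infty$ has a uniformly convergent subsequence. Its limit is Lipschitz and satisfies $\dot\xi_j=\xi_{j+1}$ for $j<d$. Where $\xi_1\ne0$, clean residuals tend to infinity with the sign of $\xi_1$, so the limit satisfies \eqref{ode} there. It therefore agrees with the solution up to the first zero of $\xi_1$. Since $\xi_2\ne0$ at that zero, it crosses it, and the argument continues to time $\ell$. The same reasoning shows that solutions depend continuously on initial points in $\mathcal C$. This gives the uniform approximation.
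\end{proof}

Equation \eqref{ode} is invariant under $(\xi,\iota)\mapsto(-\xi,-\iota)$. We apply the lemma in successive stages, with alternating signs and geometrically increasing scales $L_j$.

\medskip\noindent\emph{The case $d=2$.} Fix $0<\bar r<\min(r,1/2)$ and put $k=1/(1-2\bar r)>1$. Divide $\xi$ by $g$ and take $\iota=1$. The acceleration of $\xi_1$ is then $-1$ above zero and $1/k$ below zero.

Describe a point with $\xi_1>0$ by $u=\xi_2$ and $s=(u^2+2\xi_1)^{1/2}$. The solution crosses zero at time $u+s$ with speed $s$. Suppose that $\ell$ lies between this crossing and the next. Then, for $\rho>0$, the map $\xi(0)\mapsto-\Lambda_\rho^{-1}\xi(\ell)$ is given by
\[
\tilde u=\frac{s-(\ell-u-s)/k}{\rho},\qquad
\tilde s^{\,2}=\frac{ks^2}{\rho^2}-(k-1)\tilde u^2 .
\]
For small $\lambda>0$ choose
\[
\rho^2=\frac k{1+(k-1)\lambda^2}>1,\qquad \ell=1+\lambda+k(1-\rho\lambda).
\]
Then $(s,u)=(1,\lambda)$ is a fixed point, and $\ell$ lies strictly between its two crossings. Put $A_1=(1+1/k)/\rho$ and $A_2=1/(k\rho)$. The Jacobian at the fixed point has
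\[
\det=\rho^{-3},\qquad \operatorname{tr}=k/\rho^2-(k-1)\lambda A_1+A_2,
\]
\[
1-\operatorname{tr}+\det=(k-1)\lambda\big(A_1-\lambda(1-A_2)\big).
\]
For small $\lambda>0$ we obtain $0<\det<1$ and $0<\operatorname{tr}<1+\det$. Both eigenvalues therefore lie in the open unit disc, and some compact neighborhood $\mathcal C$ of the fixed point is mapped into its own interior.

Let stage $j$ have scale $L_j=\rho^jL_0$, length $\lfloor\ell L_j\rfloor$ and outlier sign $(-1)^j$. This schedule is deterministic. By Lemma~\ref{fluid}, a stage starting in $(-1)^j\Lambda_{L_j}\mathcal C$ ends in $(-1)^{j+1}\Lambda_{L_{j+1}}\mathcal C$ with probability $1-O(1/L_j)$.

\medskip\noindent\emph{The case $d\ge3$.} Take $\bar r=0$. For $\xi\neq0$ in the closed positive orthant, let its \emph{size} be the unique positive root of $p_\xi(\tau)-g\tau^d/d!$, with $p_\xi$ as in the proof of Lemma~\ref{sketch}. Size is continuous, and $\Lambda_L$ multiplies it by $L$. From a point of size $1$, the solution on $[0,1]$ is
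\[
\xi_1(\tau)=\frac g{d!}\Big(\sum_{j=0}^{d-1}w_j\tau^j-\tau^d\Big),\qquad w_j\ge0,\quad\sum_jw_j=1 .
\]
From the zero at time $1$ until the next zero,
\[
-\xi_1(1+\tau)=\frac g{d!}\Big(\sum_{i=1}^{d-1}b_i\tau^i-\tau^d\Big),\qquad
b_i=\binom di-\sum_jw_j\binom ji\ge\binom{d-1}{i-1}.
\]
In particular $b_1\ge1$ and $b_{d-1}\ge d-1$. So the first zero is simple, and the next comes at least $d-1\ge2$ time units later. The derivative of order $d-1$ of the last polynomial is positive on $[0,1/4]$, and its lower derivatives start from nonnegative values. Hence $-\xi(5/4)$ lies in the open positive orthant and has size at least $7/4$.

These endpoints form a compact set. Take a compact neighborhood $\mathcal C_1$ of it in the open orthant on which size is at least $3/2$. Let $\mathcal C$ consist of the points of $\mathcal C_1$ dilated to size $1$. Apply Lemma~\ref{fluid} with $\ell=5/4$, taking $L_j$ to be the size of $(-1)^jx_t$ at the start of stage $j$. With probability $1-O(1/L_j)$, the next stage starts in $(-1)^{j+1}\Lambda_{L_{j+1}}\mathcal C$, with $3/2\le L_{j+1}/L_j\le C$.

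\medskip\noindent\emph{Conclusion in both cases.} If $L_0$ is large, then $\sum_jO(1/L_j)\le1/2$. Given a suitable start, all stages thus succeed with probability at least $1/2$.

A suitable start has positive probability. For large $L$, the suitable trend errors with $L_0\asymp L$ contain a ball of radius $cL$ whose center has norm $O(L^d)$. By controllability, some values of $v_2,\dots,v_{d+1}$ in the support of their law, of norm $O(L^d)$, steer the trend part from $0$ to this center. With positive probability, the innovations lie within distance $1$ of these values and the error at time $1$ lies in a fixed bounded set. The corrections contribute only $O(1)$. Then $x_{d+1}$ lies in the ball and $|z_{d+1}|=O(L^d)\le L_0^{d+1}$. We begin stage $0$ at time $d+1$.

On the event of success, stage $j$ ends at a time of order $L_j$. During its first $cL_j$ steps, $|e_1'x_t|\ge cL_j^d$. Since the ratios $L_{j+1}/L_j$ are bounded, $\sum_{t\le n}|x_t|^2\ge cn^{2d+1}$ for all large $n$. Prediction and filter errors differ by at most $\sup|\psi|$, so the lower bound follows.

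\medskip\noindent\emph{Application to rLS.} The model is detectable and stabilizable, and $V>0$. Hence the Kalman gains converge to $M$, and $F-FMZ$ has spectral radius below $1$ \citep{AM79}. Multiply the identity
\[
\frac{\det(\lambda I-F+FMZ)}{\det(\lambda I-F)}=1+Z(\lambda I-F)^{-1}FM
\]
by $(\lambda-1)^d$ and let $\lambda\downarrow1$. This gives
\[
M_d=\frac{\det(I-F+FMZ)}{\det(I-S)}>0 .
\]
So rLS satisfies the hypothesis with $g=bM_d/|M|$. The proof uses only that the corrections are uniformly bounded and that their $d$-th coordinate tends to $\pm g$ as $t\to\infty$ and $y\to\pm\infty$. It therefore covers the time-varying gains too.\hfill$\square$

\end{document}
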